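# Uniform two-step relaxation of scaled Dunkl processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andraus and Miyashita found that a scaled Dunkl process approaches its steady state with a correction of order $t^{-1/2}$ due to the exchange mechanism and one of order $t^{-1}$ due to the drift mechanism. We prove a two-sided version of this law that holds at all times. For a process started at a point $x_0$, the $L^1$ distance to the steady state is comparable to $\min\{1,a/\sqrt t+b/t\}$, where $a^2$ and $b^2$ are the first two non-constant homogeneous terms of the Dunkl kernel at $(x_0,x_0)$. The constants do not depend on the root system, the dimension, the multiplicities or $x_0$. For an arbitrary initial distribution on the span of the roots, we determine the distance up to a factor that depends only on the number of irreducible components and on either the rank or a lower bound for the multiplicities. Finally, for a point start and an irreducible system of rank $N$, Coxeter number $h$ and constant multiplicity $\beta/2\ge1/2$, we show that the exchange mechanism relaxes on the time scale $x_0^2/(\beta h)$ and the drift mechanism on the time scale $x_0^2/\sqrt{\beta hN}$. At strong coupling, the mechanism with the faster power law is therefore the last to relax.

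## I. Introduction

Replacing the partial derivatives in the heat equation by Dunkl operators turns Brownian motion into a Markov process with jumps, the Dunkl process [2]. It is attached to a root system $R$ and a coupling constant $\beta$, and its radial part includes Dyson's model and the Wishart–Laguerre processes. Two mechanisms act on it. A drift repels it from the walls of the Weyl chambers, and reflections exchange the chambers. After division by $\sqrt{\beta t}$, its distribution converges to a steady state.

Andraus and Miyashita [1] studied the speed of this convergence. Their Theorem 1 gives a correction $O(t^{-1/2})$ to the expectation of a test function once $t\gg\beta\gamma r^2x_0^2$. Here $x_0$ is the starting point, $\gamma$ is the sum of the renormalized multiplicities and $r>1$ is a cutoff parameter. They attribute this correction to the exchange mechanism, and they leave open how the $O(t^{-1})$ drift correction depends on $\beta$. The time required by that theorem diverges with $\beta$, so they treat strong coupling by a separate Gaussian approximation, their Theorem 3.

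Later work has gone in several directions. Mukherjee [6, Proposition 4.1] proved an $L^1$ upper bound of order $t^{-1/2}$ for initial densities with a finite first moment, with a constant whose dependence on $R$ and $\beta$ is not specified. Andraus [7] studied the jump part through a master equation. Strong-coupling limit theorems for the radial part appear, for example, in [8]. Boursier, Chafaï and Labbé [9] proved cutoff for the radial Ornstein–Uhlenbeck process of type $A$ as the number of particles grows. Their result locates the time at which the distance drops. We determine the size of the distance at every time, for the process with jumps.

Our first result (Theorem 1) concerns a point start and any root system. It gives matching upper and lower bounds with absolute constants, and an expansion to all orders with an explicit remainder. Our second result (Theorem 4) treats every initial distribution on the span of the roots, with no moment assumption. Our third result (Theorem 6) isolates the exchange mechanism for a point start and an irreducible system, with constants that depend only on the ratio of the multiplicities. It remains informative when the radial part is far from its steady state.

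We use the Feynman–Kac representation of the Dunkl kernel by a random walk on the reflection group, given by Jiang, Jing, Liu and Wang [10]. An earlier expansion of the kernel over products of reflections is in [11]. The main new ingredients are a moment inequality for the kernel (Lemma 2) and a comparison of the kernel with its symmetrization (Lemma 7). The constants in both are free of the dimension.

Section II fixes the notation. Section III states the results, and Sec. IV proves them. Section V discusses their scope. The Appendix contains an estimate for peak sets.

## II. Dunkl processes and the Dunkl kernel

The standard facts in this section can be found in [3–5]. We write $x^2=|x|^2$. Let $R\subset\mathbb R^N$ be a reduced root system with positive part $R_+$, reflections $\sigma_\alpha$ and reflection group $W$. Rescaling the roots does not change the process, so we take $\alpha^2=2$. The multiplicities are $k_\alpha=\beta\kappa(\alpha)/2$, where $\beta>0$ and $\kappa>0$ is $W$-invariant. Put
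$$\gamma=\sum_{\alpha\in R_+}\kappa(\alpha),\qquad N_\beta=N+\beta\gamma,\qquad \chi=\kappa_{\max}/\kappa_{\min}.$$
Sums over $\alpha$ run over $R_+$.

The Dunkl process $X_t$ has generator $\Delta_\beta/2$, where
$$\Delta_\beta p=\Delta p+2\sum_\alpha k_\alpha\Big[\frac{\alpha\cdot\nabla p}{\alpha\cdot y}-\frac{p-\sigma_\alpha p}{(\alpha\cdot y)^2}\Big].\tag{1}$$
For a polynomial $p$ one has $\mathbb E_x\,p(X_t)=e^{t\Delta_\beta/2}p(x)$.

Let $V_\beta$ be the intertwining operator. The Dunkl kernel is
$$E(x,y)=V_\beta e^{x\cdot y}=\sum_{n\ge0}E_n(x,y),$$
where $E_n$ is homogeneous of degree $n$ in each variable and $|E_n(x,y)|\le(|x||y|)^n/n!$. It is positive and symmetric, satisfies $E(gx,gy)=E(x,y)$ for $g\in W$, and obeys $\Delta_\beta E(x,\cdot)=x^2E(x,\cdot)$. For a reducible system it is the product of the kernels of the components.

Let $\pi$ be the probability measure with density proportional to $e^{-y^2/2}\prod_\alpha|\alpha\cdot y|^{2k_\alpha}$, and let $\|\cdot\|_p$ be the norm of $L^p(\pi)$. Set $L_u(y)=e^{-u^2/2}E(u,y)$. If $X_0=x$, then $X_t/\sqrt t$ has the law $L_{x/\sqrt t}\,\pi$. Dunkl's integral formula [3] reads
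$$\int L_uL_{u'}\,d\pi=E(u,u').\tag{2}$$

Let $f(t,Y)$ be the density of $Y=X_t/\sqrt{\beta t}$ for the initial distribution $\mu$. The steady-state density $f_\infty$ is the density of $y/\sqrt\beta$ under $\pi$, and
$$f(t,Y)=f_\infty(Y)\int L_{x/\sqrt t}(\sqrt\beta\,Y)\,\mu(dx).\tag{3}$$
As in [1], $\langle\phi\rangle_t$ and $\langle\phi\rangle$ denote expectations under $f(t,\cdot)$ and $f_\infty$. A hat denotes the average over $W$. We study
$$D(t)=\int|f-f_\infty|\,dY,\qquad D_{\rm ex}(t)=\int|f-\hat f|\,dY,\qquad D_{\rm dr}(t)=\int|\hat f-f_\infty|\,dY.$$
The exchange distance $D_{\rm ex}$ measures the imbalance between the chambers. The drift distance $D_{\rm dr}$ is the distance of the radial process from its steady state, and $D_{\rm dr}\le D$. Each of the three is the $L^1$ distance between the laws at time $t$ of two Dunkl processes, started from two of $\mu$, $\hat\mu$ and $\delta_0$. Hence each is at most $2$ and is non-increasing in $t$.

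Define $H_n$ by $L_{su}=\sum_n s^nH_n(u,\cdot)$, a series that converges in $L^2(\pi)$. Thus $H_0=1$, $H_1=E_1$ and $H_2=E_2-u^2/2$. Comparing coefficients in (2) gives
$$\int H_n(u,y)H_{n'}(u',y)\,\pi(dy)=\delta_{nn'}E_n(u,u').\tag{4}$$
In particular, each $E_n$ is a positive semidefinite kernel.

The operator $\Lambda=\sum_\alpha k_\alpha(1-\sigma_\alpha)$ is symmetric and non-negative in every orthogonal representation of $W$. On $\mathbb R^N$ it equals $\sum_\alpha k_\alpha\alpha\alpha^T$, and there we put $M=(1+\Lambda)^{-1}$. It also acts on functions on $W$ by left translations.

Fix $x,y$, and for $g\in W$ put $\Phi_s(g)=E(sgx,y)$ and $v(g)=gx\cdot y$. Contracting the eigenvalue equations of $E$ with $x$ gives the radial system (see [12])
$$s\,\partial_s\Phi_s=sv\,\Phi_s-\Lambda\Phi_s,\qquad\Phi_0=1.\tag{5}$$
Equivalently, $(n+\Lambda)E_n=(x\cdot y)E_{n-1}$, with $\Lambda$ acting on $x$. Therefore
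$$E_1(x,y)=x\cdot My,\qquad E_2(x,y)=(x\otimes x)\cdot(2+\Lambda)^{-1}(y\otimes My),\tag{6}$$
where $W$ acts on both factors of $\mathbb R^N\otimes\mathbb R^N$. Our results are expressed through
$$a(x)=E_1(x,x)^{1/2},\qquad b(x)=E_2(x,x)^{1/2},$$
which are homogeneous of degrees $1$ and $2$.

The word *irreducible* will always include the condition that $R$ spans $\mathbb R^N$. In that case $\Lambda$ is a scalar on $\mathbb R^N$, and taking the trace shows that this scalar is
$$\lambda=\beta\gamma/N.$$
The Coxeter number $h=2|R_+|/N$ then satisfies $h\ge N+1$ [16]. Finally, $A\asymp B$ means that $A/B$ lies between two positive constants, which are absolute unless we say otherwise.

## III. Asymptotic properties

### A. Approach to the steady state

We begin with a process started at a point.

**Theorem 1.** *Let $R$, $\beta$, $\kappa$, $x_0\in\mathbb R^N$ and $t>0$ be arbitrary, and let $\mu=\delta_{x_0}$. Put $u=x_0/\sqrt t$, $a=a(x_0)/\sqrt t$ and $b=b(x_0)/t$. There is an absolute constant $c>0$ such that*
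$$c\min\{1,a+b\}\le D(t)\le a+20b.\tag{7}$$
*If $b\le1/10$, then for every integer $\ell\ge2$ and every $\phi$ with $\langle\phi^2\rangle<\infty$,*
$$\Big|\langle\phi\rangle_t-\sum_{n<\ell}\big\langle\phi\,H_n(u,\sqrt\beta\,Y)\big\rangle\Big|\le\sqrt8\,(5b)^{\ell/2}\big(\langle\phi^2\rangle-\langle\phi\rangle^2\big)^{1/2}.\tag{8}$$

Two terms suffice in (7) because the second term of the Dunkl kernel controls all the others.

**Lemma 2.** *For every root system, all multiplicities, all $x$ and all $n\ge1$,*
$$0\le E_n(x,x)\le4\,\big(5b(x)\big)^n,\qquad a(x)^2\le\sqrt2\,b(x).$$

The next lemma evaluates $a$ and $b$. Put
$$K=\min\{N,\ 1+4/(\beta\kappa_{\min})\}.$$

**Lemma 3.** *Let $R$ be irreducible. In every finite-dimensional orthogonal representation of $W$, one has $\Lambda\ge\beta\kappa_{\min}h/2\ge\lambda/\chi$ on the orthogonal complement of the invariant vectors. Moreover, $a(x)^2=x^2/(1+\lambda)$ and*
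$$\frac{x^4}{2N_\beta}\le b(x)^2\le\frac{x^4}{1+\lambda}\Big[\frac1{2N}+\frac{1-1/N}{2+\beta\kappa_{\min}h/2}\Big]\le\frac{Kx^4}{2N_\beta}.\tag{9}$$

*Remark.* Suppose that $R$ is irreducible and $\beta\kappa_{\min}\ge1$. Then $K\le5$, so
$$D(t)\asymp\min\Big\{1,\ \frac{|x_0|}{\sqrt{(1+\beta\gamma/N)\,t}}+\frac{x_0^2}{t\sqrt{N+\beta\gamma}}\Big\}.$$
The expansion (8) holds as soon as $t\ge16x_0^2/\sqrt{N+\beta\gamma}$. This threshold decreases with $\beta$, whereas the threshold $\beta\gamma r^2x_0^2$ of [1] increases.

For any irreducible $R$, (6) gives $\hat H_1=0$ and
$$\hat H_2(u,\sqrt\beta\,Y)=\frac{x_0^2}{2t}\Big(\frac{\beta Y^2}{N+\beta\gamma}-1\Big).$$
This is the leading drift correction, whose dependence on $\beta$ was asked for in [1, Sec. V].

We now pass to general initial distributions. As in [1], we suppose that $\mu$ is concentrated on the span of $R$. The orthogonal coordinates then form an independent Brownian motion started at $0$, which does not affect the distances. So we may assume that $R$ spans $\mathbb R^N$. Define
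$$\bar x_t=\int_{b(x)\le t}x\,\mu(dx),\qquad A(t)=\frac{a(\bar x_t)}{\sqrt t},\qquad B(t)=\int\min\Big\{1,\frac{b(x)}t\Big\}\mu(dx).$$
The set $\{b\le t\}$ is bounded, by Lemma 2.

**Theorem 4.** *Let $R$ span $\mathbb R^N$ and have $q$ irreducible components. For every probability measure $\mu$ and all $\beta,t>0$,*
$$\frac{A(t)+B(t)}{350\,q\sqrt K}\le D(t)\le A(t)+24B(t),\qquad\frac{B(t)}{8q\sqrt K}\le D_{\rm dr}(t)\le24B(t).$$

For fixed $R$ the constants are uniform in $\beta$ and $\kappa$, because $K\le N$. For irreducible $R$ and $\beta\kappa_{\min}\ge1$ they are absolute. The theorem also shows when the exponents of [1] apply.

**Corollary 5.** *Fix $R$ spanning $\mathbb R^N$, $\beta$, $\kappa$ and $\mu$. Let $t\to\infty$, and allow the constants to depend on these data.*

1. *$D(t)=O(1/t)$ if and only if $\mu$ has a finite second moment and mean zero.*
2. *$\liminf tD_{\rm dr}(t)>0$ unless $\mu=\delta_0$.*
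3. *If $\mu(|x|>r)\asymp r^{-\zeta}$ for large $r$, with $0<\zeta<2$, then $D_{\rm dr}(t)\asymp t^{-\zeta/2}$.*

### B. Approach to the strong-coupling limit

When $\beta$ is large, $b$ can be large while $a$ is small. The expansion around $f_\infty$ is then of no use, and we expand around $\hat f$ instead.

**Theorem 6.** *Let $R$ be irreducible and $\mu=\delta_{x_0}$. Put $a=|x_0|/\sqrt{(1+\lambda)t}$. There are absolute constants $c,C>0$ such that, for all $\beta,t>0$,*
$$\int\Big|f(t,Y)-\Big(1+\sqrt{\frac\beta t}\,\frac{x_0\cdot Y}{1+\lambda}\Big)\hat f(t,Y)\Big|\,dY\le C\chi a^2\tag{10}$$
*and*
$$c\min\{a,1/\chi\}\le D_{\rm ex}(t)\le C\sqrt\chi\,a.\tag{11}$$

For large $\lambda$ and $Y$ at a peak of $f_\infty$, the linear factor in (10) reduces to the weight of the corresponding Gaussian in [1, Theorem 3]. Thus (10) supplies an error bound for these weights at every coupling. Its source is the following inequality. Put
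$$J(x,y)=\frac1{|W|}\sum_{g\in W}E(gx,y),\qquad\rho(y)=\max_\alpha|\alpha\cdot y|.$$

**Lemma 7.** *Let $R$ be irreducible. For all $x,y\in\mathbb R^N$,*
$$\frac1{|W|}\sum_{g\in W}\Big|\frac{E(gx,y)}{J(x,y)}-1-\frac{gx\cdot y}{1+\lambda}\Big|\le18\chi\,\frac{x^2\rho(y)^2}{\lambda^2}.$$

If $\kappa\equiv1$ and $\beta\ge1$, then $\chi=1$, $K\le5$ and $1+\lambda=1+\beta h/2\asymp\beta h$. Theorems 4 and 6, together with (9), give the following.

**Corollary 8.** *Let $R$ be irreducible, $\kappa\equiv1$, $\beta\ge1$ and $\mu=\delta_{x_0}$. For all $t>0$, with absolute constants,*
$$D_{\rm ex}(t)\asymp\min\Big\{1,\frac{|x_0|}{\sqrt{\beta h\,t}}\Big\},\qquad D_{\rm dr}(t)\asymp\min\Big\{1,\frac{x_0^2}{t\sqrt{\beta hN}}\Big\}.$$

*Remark.* The relaxation times are $x_0^2/(\beta h)$ for the exchange and $x_0^2/\sqrt{\beta hN}$ for the drift. The second exceeds the first by the factor $\sqrt{\beta h/N}\ge\sqrt\beta$. The two power laws cross at $t=x_0^2/N$. Hence the order of relaxation described in [1], with the drift first, holds in $L^1$ for $t\gg x_0^2/N$, but it is reversed for $x_0^2/(\beta h)\ll t\ll x_0^2/N$. Informally, a displacement of the peaks has to be compared with their width, which is of order $\beta^{-1/2}$.

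The one-dimensional process illustrates this. There $N=\gamma=K=\chi=1$ and $\lambda=\beta$, so for all $\beta>0$,
$$D_{\rm ex}\asymp\min\Big\{1,\frac{|x_0|}{\sqrt{(1+\beta)t}}\Big\},\qquad D_{\rm dr}\asymp\min\Big\{1,\frac{x_0^2}{t\sqrt{1+\beta}}\Big\}.$$
Take $x_0\ne0$, $t=x_0^2\beta^{-3/4}$ and $\beta\to\infty$. Then $D_{\rm ex}\asymp\beta^{-1/8}$ tends to zero, while $D_{\rm dr}$ stays bounded away from zero.

## IV. Proofs of the theorems and lemmas

### A. Proofs of Lemmas 2 and 3 and Theorem 1

*Proof of Lemma 2.* We first recall the representation of [10]. Let $(g_\tau)$ be the Markov chain on $W$ with generator $-\Lambda$, and put
$$\xi_\tau=\int_0^\tau e^{-s}v(g_s)\,ds.$$
By (5), $e^{\xi_\tau}\Phi_{e^{-\tau}}(g_\tau)$ is a bounded martingale. Letting $\tau\to\infty$ gives the first identity below. Scaling $x$ gives the second:
$$E(gx,y)=\mathbb E_g\,e^{\xi_\infty},\qquad n!\,E_n(gx,y)=\mathbb E_g\,\xi_\infty^n.\tag{12}$$

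Take $y=x\ne0$. Starting the chain at the identity, Jensen's inequality gives $a(x)^4\le2b(x)^2$. In particular $\theta:=\sqrt2\,b(x)$ is positive. Since $E_2$ is positive semidefinite and $W$-invariant, $E_2(gx,x)\le E_2(x,x)$. Hence
$$\mathbb E_g\,\xi_\infty^2\le\theta^2\quad\text{for every }g\in W.$$

This uniformity in $g$ allows the stopping argument of John and Nirenberg [13]. Let $T=\inf\{\tau:|\xi_\tau|>4\theta\}$. On $\{T<\infty\}$, continuity gives $|\xi_T|=4\theta$. By the strong Markov property, on this event $\xi_{T+\tau}-\xi_T=e^{-T}\xi'_\tau$, where $\xi'$ is a copy of $\xi$ started from $g_T$. Therefore
$$\mathbb E_g(\xi_\infty-\xi_T)^2\le\theta^2,\qquad\mathbb E_g\,\xi_T^2\le4\theta^2,\qquad\mathbb P_g(T<\infty)\le\tfrac14.$$
If $\sup|\xi_\tau|>4(j+1)\theta$, then $T<\infty$ and $\sup|\xi'_\tau|>4j\theta$. By induction, $\mathbb P_g(\sup|\xi_\tau|>4j\theta)\le4^{-j}$ for all $g$ and all integers $j\ge0$. Since $4\sqrt2/\log4<5$, it follows that
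$$\mathbb P_g(|\xi_\infty|>r)\le4\cdot4^{-r/(4\theta)}\le4e^{-r/(5b(x))}.$$
Integration gives $\mathbb E_g|\xi_\infty|^n\le4\,n!\,(5b(x))^n$. The lemma follows from (12) and (4). ∎

*Proof of Lemma 3.* For symmetric groups the spectral gap is contained in [15]. We obtain it for all groups by reduction to rank two, following Caputo's reduction to three particles [14].

Put $\Lambda_0=\sum_\alpha(1-\sigma_\alpha)$. Let $P$ run over the planes spanned by two roots. Let $m_P=|R_+\cap P|\ge2$, and let $\Lambda_P$ be the part of $\Lambda_0$ with $\alpha\in P$. These $m_P$ reflections are all the reflections of a dihedral group of order $2m_P$. Consequently
$$\Lambda_P=m_P(1-\Pi_++\Pi_-),$$
where $\Pi_+$ and $\Pi_-$ project onto the trivial and the sign component of that group. Thus $\Lambda_P^2\ge m_P\Lambda_P$, and on the plane $P$ itself $\Lambda_P=m_P$.

Two distinct positive roots lie in exactly one plane, and $(1-\sigma_\alpha)^2=2(1-\sigma_\alpha)$. Hence
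$$\Lambda_0^2=2\Lambda_0+\sum_P(\Lambda_P^2-2\Lambda_P)\ge\sum_\alpha\Big[2+\sum_{P\ni\alpha}(m_P-2)\Big](1-\sigma_\alpha).$$
On $\mathbb R^N$ we have $\Lambda_0=h$, so
$$h\alpha=\Lambda_0\alpha=2\alpha+\sum_{P\ni\alpha}(m_P-2)\alpha.$$
Each bracket therefore equals $h$, and $\Lambda_0^2\ge h\Lambda_0$. The kernel of $\Lambda_0$ consists of the invariant vectors. The first assertion follows from $\Lambda\ge(\beta\kappa_{\min}/2)\Lambda_0$ and $\lambda\le\beta\kappa_{\max}h/2$.

The formula for $a$ is immediate from (6). For $b$, write $x\otimes x=(x^2/N)I+Q$, so that $|Q|^2=x^4(1-1/N)$. By irreducibility, the invariant symmetric tensors are multiples of $I$. So the symmetric traceless tensor $Q$ is orthogonal to the invariants. By (6),
$$b(x)^2=\frac1{1+\lambda}\Big[\frac{x^4}{2N}+Q\cdot(2+\Lambda)^{-1}Q\Big].$$
The gap, $N_\beta=N(1+\lambda)$ and $h\ge N$ now give (9). ∎

The lower bounds require a comparison of norms.

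**Lemma 9.** *For every $u$, one has $\|H_1(u,\cdot)\|_1\ge a(u)/\sqrt3$ and $\|H_2(u,\cdot)\|_1\ge b(u)/(3\sqrt3)$.*

*Proof.* Let $\mathcal L=\Delta_\beta-y\cdot\nabla$. Then $\mathcal LL_u=-u\cdot\nabla_uL_u$, so $\mathcal LH_n=-nH_n$. Also $\mathcal Lp=-p$ for every linear form $p$. For polynomials, integration by parts in each chamber and the symmetry of $\pi$ give
$$-\int p'\,\mathcal Lp\,d\pi=\int\Big[\nabla p\cdot\nabla p'+\sum_\alpha k_\alpha\frac{(p-\sigma_\alpha p)(p'-\sigma_\alpha p')}{(\alpha\cdot y)^2}\Big]d\pi.$$
Write $\Gamma(p)$ for the integrand on the right when $p'=p$.

Suppose that $\mathcal Lp=-np$. Taking $p'=p$ gives $\int\Gamma(p)\,d\pi=n\|p\|_2^2$. Next take $p'=p^3$, and use
$$(r-s)(r^3-s^3)\le\tfrac32(r-s)^2(r^2+s^2).\tag{13}$$
With the symmetry of $\pi$, this gives $n\|p\|_4^4\le3\int p^2\,\Gamma(p)\,d\pi$.

If $p$ is a linear form, then $\Gamma(p)$ is constant, so $\|p\|_4^2\le\sqrt3\,\|p\|_2^2$. If $p=H_2$, then $\Gamma(p)$ is a sum of squares of linear forms. The linear case and the triangle inequality give
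$$\|\Gamma(p)\|_2\le\sqrt3\int\Gamma(p)\,d\pi=2\sqrt3\,\|p\|_2^2.$$
By the Cauchy–Schwarz inequality, $\|p\|_4^2\le3\sqrt3\,\|p\|_2^2$. In both cases we conclude with (4) and Hölder's inequality $\|p\|_2^3\le\|p\|_1\|p\|_4^2$. ∎

*Proof of Theorem 1.* By (3), $D(t)=\|L_u-1\|_1$. If $b\le1/10$, then (4) and Lemma 2 give
$$\Big\|L_u-\sum_{n<\ell}H_n\Big\|_2^2=\sum_{n\ge\ell}E_n(u,u)\le8(5b)^\ell.$$
This remainder is orthogonal to the constants, so (8) follows from the Cauchy–Schwarz inequality. In particular,
$$\|L_u-1-H_1\|_2\le15b,\qquad\|L_u-1-H_1-H_2\|_2\le32b^{3/2}\qquad(b\le1/10).\tag{14}$$
Thus $D\le a+15b$ when $b\le1/10$. Otherwise $D\le2\le20b$.

For the lower bound, note that $\pi$ is invariant under $y\mapsto-y$, that $H_1$ is odd and that $H_2$ is even. By Lemma 9,
$$\|H_1+H_2\|_1\ge\max\{\|H_1\|_1,\|H_2\|_1\}\ge(a+b)/7.$$
If $a+b\le\delta:=448^{-2}$, then (14) gives $D\ge(a+b)/14$. If $a+b>\delta$, there is a later time at which $a+b=\delta$. Since $D$ is non-increasing, $D(t)\ge\delta/14$. ∎

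### B. Proofs of Theorem 4 and Corollary 5

The lower bound for a mixture needs one test event whose probability increases for every starting point.

**Lemma 10.** *For every root system and every $u$,*
$$\int_{y^2>N_\beta}(L_u-1)\,d\pi\ge\frac1{15}\min\Big\{1,\frac{u^2}{\sqrt{N_\beta}}\Big\}.$$

*Proof.* Put $\nu=N_\beta/2\ge1/2$ and $\theta=u^2/2$. Rescaling $y$ and using $\int L_u\,d\pi=1$ gives
$$\int e^{-ry^2/2}L_u\,d\pi=(1+r)^{-\nu}e^{-\theta r/(1+r)},\qquad r\ge0.$$
So under $L_u\pi$, the variable $y^2/2$ has a gamma law of shape $\nu+Z$, where $Z$ is Poisson with mean $\theta$.

Let $G(\theta)$ be the probability that this variable exceeds $\nu$. Raising the shape from $\nu+j$ to $\nu+j+1$ increases the probability of exceeding $\nu$ by
$$p_j=\frac{e^{-\nu}\nu^{\nu+j}}{\Gamma(\nu+j+1)}=p_0\prod_{i=1}^j\Big(1+\frac i\nu\Big)^{-1}\ge\frac{e^{-j(j+1)/(2\nu)}}{3\sqrt\nu}.$$
Here we used Stirling's bound $\Gamma(\nu+1)\le\sqrt{2\pi\nu}\,(\nu/e)^\nu e^{1/(12\nu)}$. By Jensen's inequality,
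$$G'(\theta)=\mathbb E\,p_Z\ge\frac{e^{-(\theta^2+2\theta)/(2\nu)}}{3\sqrt\nu}.$$
For $\theta\le\sqrt{\nu/2}$ the exponent is at least $-5/4$. Integrate from $0$ to $\min\{\theta,\sqrt{\nu/2}\}$, and use $e^{-5/4}/(3\sqrt2)>1/15$. ∎

*Proof of Theorem 4.* For every $u$,
$$\|L_u-1-H_1(u,\cdot)\|_1\le24b(u).$$
For $b(u)\le1/10$ this follows from (14). Otherwise the left side is at most $2+a(u)$, and Lemma 2 gives $a(u)\le4b(u)$.

Put $u=x/\sqrt t$. Use this bound where $b(x)\le t$, and use $\|L_u-1\|_1\le2$ elsewhere. Since $H_1$ is linear in $u$, we obtain
$$\Big\|\int L_{x/\sqrt t}\,\mu(dx)-1-H_1(\bar x_t/\sqrt t,\cdot)\Big\|_1\le24B(t).\tag{15}$$
Thus $D\le A+24B$. The average of a linear form over $W$ vanishes because $R$ spans $\mathbb R^N$. Averaging inside the norm in (15) therefore gives $D_{\rm dr}\le24B$.

Let the index $j$ label the irreducible components, with coordinates $x_j$. The product formula for $E$ and Lemma 2 give
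$$b(x)^2=\sum_jb_j(x_j)^2+\sum_{i<j}a_i(x_i)^2a_j(x_j)^2\le\Big(\sum_jb_j(x_j)\Big)^2.$$
By (9), $b(x)\le\sqrt K\sum_jx_j^2/\sqrt{N_{\beta,j}}$. The event $\{y_j^2>N_{\beta,j}\}$ is $W$-invariant. Applying Lemma 10 to the $j$th component and integrating against $\mu$ gives
$$\frac1{15}\int\min\Big\{1,\frac{x_j^2}{t\sqrt{N_{\beta,j}}}\Big\}\mu(dx)\le\frac12D_{\rm dr}(t).$$
Summing over $j$ yields $B\le8q\sqrt K\,D_{\rm dr}$.

Finally, (15) and Lemma 9 give $A\le\sqrt3\,(D+24B)$. Since $D_{\rm dr}\le D$,
$$A+B\le\sqrt3\,D+(24\sqrt3+1)B\le350\,q\sqrt K\,D.\qquad∎$$

*Proof of Corollary 5.* With the data fixed, $a(x)\asymp|x|$ and $b(x)\asymp x^2$. By monotone convergence, $tB(t)$ increases to $\int b\,d\mu$. This proves the second assertion, and it shows that $B=O(1/t)$ exactly when the second moment is finite.

In that case $\bar x_t$ differs from the mean of $\mu$ by $O(t^{-1/2})$. So $A=O(1/t)$ exactly when the mean is zero, which proves the first assertion. The third follows from $B(t)\asymp\int_0^1\mu(x^2>st)\,ds$. ∎

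### C. Proofs of Lemma 7 and Theorem 6

*Proof of Lemma 7.* In this proof, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to the uniform probability measure on $W$. Put $\nabla_\alpha\psi(g)=\psi(g)-\psi(\sigma_\alpha g)$ and
$$\mathcal E(\psi,\psi')=(\psi,\Lambda\psi')=\tfrac12\sum_\alpha k_\alpha(\nabla_\alpha\psi,\nabla_\alpha\psi').$$
Let $S=|x|\rho(y)$ and $\eta=S/\lambda$. The function $v$ has mean zero and satisfies $\Lambda v=\lambda v$. Since $\nabla_\alpha v(g)=(\alpha\cdot gx)(\alpha\cdot y)$,
$$\sum_\alpha k_\alpha(\nabla_\alpha v)^2\le\lambda S^2\quad\text{at every }g.$$
From $\lambda\|v\|^2=\mathcal E(v,v)$, from $\lambda\|v^2\|^2=\mathcal E(v,v^3)$ and from (13), we get
$$\|v\|^2\le\tfrac12S^2,\qquad\|v^2\|^2\le\tfrac32S^2\|v\|^2\le\tfrac34S^4.\tag{16}$$

If $8\chi\eta^2>1$, the left side of the lemma is at most $2+\eta/\sqrt2\le18\chi\eta^2$. So assume that $8\chi\eta^2\le1$.

Let $\psi$ have mean zero. Lemma 3 gives $\mathcal E(\psi,\psi)\ge(\lambda/\chi)\|\psi\|^2$. By symmetry and the Cauchy–Schwarz inequality,
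$$\lambda|(v,\psi^2)|=|\mathcal E(v,\psi^2)|=\Big|\sum_\alpha k_\alpha(\psi\nabla_\alpha v,\nabla_\alpha\psi)\Big|\le S\|\psi\|\sqrt{2\lambda\,\mathcal E(\psi,\psi)}.$$
Hence
$$|(v,\psi^2)|\le\sqrt{2\chi}\,\eta\,\mathcal E(\psi,\psi)\le\tfrac12\mathcal E(\psi,\psi).\tag{17}$$

Let $J_s=(1,\Phi_s)$, and define $z_s$ by
$$\frac{\Phi_s}{J_s}=1+\frac{sv}{1+\lambda}+z_s.$$
Then $z_s$ has mean zero and $z_0=0$. By (5), $J_s'=(v,\Phi_s)$, which vanishes at $s=0$. By (12), $J_s$ is convex in $s$. Consequently, for $s\ge0$,
$$0\le\omega_s:=\frac{sJ_s'}{J_s}=\frac{s^2\|v\|^2}{1+\lambda}+s(v,z_s).$$
Equation (5) becomes
$$s\,\partial_sz=-\Lambda z+svz+\frac{s^2v^2}{1+\lambda}-\omega_s\Big(1+\frac{sv}{1+\lambda}+z\Big).$$

Take the inner product with $z$, for $0<s\le1$. We may discard the non-positive terms $-\omega_s\|z\|^2$ and $-s^2(v,z)^2/(1+\lambda)$. Using (17), and then (16) with $\eta\le1/\sqrt8$, we obtain
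$$\frac s2\,\partial_s\|z\|^2\le-\frac12\mathcal E(z,z)+\Big(\frac{\|v^2\|}\lambda+\frac{\|v\|^3}{\lambda^2}\Big)\|z\|\le-\frac\lambda{2\chi}\|z\|^2+\lambda\eta^2\|z\|.$$
So $\|z_s\|$ decreases whenever it exceeds $2\chi\eta^2$. Since $z_0=0$, we conclude that $\|z_1\|\le2\chi\eta^2$. The left side of the lemma is at most $\|z_1\|$. ∎

*Proof of Theorem 6.* Put $u=x_0/\sqrt t$, so that $H_1=u\cdot y/(1+\lambda)$ and $u^2=(1+\lambda)a^2$. We may assume $u\ne0$. The left side of (10) equals
$$\mathcal R=\|L_u-(1+H_1)\hat L_u\|_1.$$

*Step 1: the size of the linear term.* Start the process from the uniform measure on the orbit $Wu$. Its law is $W$-invariant at all times, and equals $\hat L_u\pi$ at time $1$. Put $e=u/|u|$ and $m_j(s)=\mathbb E|e\cdot X_s|^j$. Taylor's formula turns (1) into
$$\tfrac12\Delta_\beta p(y)=\tfrac12\Delta p(y)+\sum_\alpha k_\alpha\int_0^1(1-r)\,(\partial_\alpha^2p)\big((1-r)y+r\sigma_\alpha y\big)\,dr,$$
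where $\partial_\alpha=\alpha\cdot\nabla$. Apply this to $(e\cdot y)^2$ and $(e\cdot y)^4$. Using $\sum_\alpha k_\alpha(\alpha\cdot e)^2=\lambda$, the convexity of the square and $W$-invariance, we find
$$m_2'=1+\lambda,\qquad m_4'\le6(1+\lambda)m_2.$$
Also $m_j(0)\le|u|^j$. Hence $1+\lambda\le m_2(1)\le(1+\lambda)(1+a^2)$. If $a\le1$, then $m_4(1)\le10(1+\lambda)^2$.

Now $\|H_1\hat L_u\|_1=|u|\,m_1(1)/(1+\lambda)$, and $m_2^{3/2}m_4^{-1/2}\le m_1\le m_2^{1/2}$. Therefore
$$\|H_1\hat L_u\|_1\le a+a^2\ \text{ always},\qquad\|H_1\hat L_u\|_1\ge a/\sqrt{10}\ \text{ if }a\le1.\tag{18}$$

*Step 2: proof of (10).* If $\chi a^2\ge1/20$, then $\mathcal R\le2+a+a^2\le52\chi a^2$. Assume from now on that $\chi a^2<1/20$.

Suppose first that $\lambda\le N$. Then (9) gives $b(u)^2\le(1+\chi)a^4$, so $b(u)\le2\chi a^2<1/10$. Write
$$L_u-(1+H_1)\hat L_u=(L_u-1-H_1)-(1+H_1)(\hat L_u-1).$$
The function $\hat L_u-1$ is the $W$-average of $L_u-1-H_1$. By (14),
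$$\mathcal R\le15b(u)\big(1+\sqrt{1+a^2}\big)\le90\chi a^2.$$

Suppose next that $\lambda>N$. Then $u^2\le2\lambda a^2\le\lambda/10$. Multiply the inequality of Lemma 7, with $x=u$, by $\hat L_u(y)$ and integrate against $\pi$. By $W$-invariance, every $g$ contributes the same integral $\mathcal R$. Hence
$$\mathcal R\le\frac{18\chi u^2}{\lambda^2}\int\rho^2L_u\,d\pi.$$
Lemma 11 in the Appendix bounds the integral by $64\lambda$. Thus $\mathcal R\le C_0\chi a^2$ with $C_0=2304$, and this bound covers all cases.

*Step 3: proof of (11).* We have $\big|D_{\rm ex}-\|H_1\hat L_u\|_1\big|\le C_0\chi a^2$. The upper bound follows from (18) if $\sqrt\chi\,a\le1$, and from $D_{\rm ex}\le2$ otherwise. If $a\le1/(16C_0\chi)$, then (18) gives $D_{\rm ex}\ge a/4$. For larger $a$, the monotonicity of $D_{\rm ex}$ in $t$ gives $D_{\rm ex}\ge1/(64C_0\chi)$. ∎

## V. Concluding remarks and discussion

For a point start, the two exponents of [1] describe the whole relaxation. Up to absolute constants, the distance to the steady state is determined by two terms of the Dunkl kernel, and by (6) these require only linear algebra. For a general initial distribution, a truncated mean and a truncated second moment take their place. In the setting of Corollary 8, the mechanisms have separate relaxation times, and at strong coupling the exchange comes first.

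Some questions remain. We have not optimized the numerical constants, nor the dependence on $q$, $K$ and $\chi$. Theorem 6 is restricted to point starts and irreducible systems, and we do not determine $D_{\rm ex}$ for a general $\mu$. It describes $f$ relative to $\hat f$, and makes no claim about the Gaussian approximation of $\hat f$ given in [1].

## Appendix: Peak sets

The bound $\rho(y)\le\sqrt2\,|y|$ would cost a factor $N$ in Theorem 6. We avoid this loss by locating the process near the peak set [17].

**Lemma 11.** *Let $R$ be irreducible. For every $u$,*
$$\Big(\int\rho^2L_u\,d\pi\Big)^{1/2}\le\sqrt{32\lambda}+\sqrt2\,\big(\sqrt N+|u|\big).$$

*Proof.* Let $U(y)=y^2/2-2\sum_\alpha k_\alpha\log|\alpha\cdot y|$. In each chamber its Hessian is at least $I$, and $U$ tends to infinity at the walls and at infinity. So it has a unique minimizer $y^*$ there. These peaks form one $W$-orbit and satisfy
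$$y^*=2\sum_\alpha\frac{k_\alpha\,\alpha}{\alpha\cdot y^*},\qquad|y^*|^2=N\lambda.\tag{19}$$

Let $y^*$ denote the peak of the chamber containing $y$. Apply the divergence theorem in each chamber to the field $(y-y^*)L_ue^{-U}$. This field vanishes on the walls, decays rapidly and has integrable derivatives. Hence
$$\int(y-y^*)\cdot(\nabla U-\nabla\log L_u)\,L_u\,d\pi=N.$$
Convexity gives $(y-y^*)\cdot\nabla U\ge|y-y^*|^2$. By (12), $E(u,\cdot)$ is the Laplace transform of a probability measure on the ball of radius $|u|$, so $|\nabla\log L_u|\le|u|$. Thus $d^2:=\int|y-y^*|^2L_u\,d\pi$ satisfies $d^2\le N+|u|d$, whence $d\le\sqrt N+|u|$.

Since $\rho(y)\le\rho(y^*)+\sqrt2\,|y-y^*|$, it remains to show that $\rho(y^*)^2\le32\lambda$. For $N\le8$ this follows from (19). For $N>8$, the classification [16] leaves the types $A_{n-1}$, $B_n$ and $D_n$, in their usual coordinates in $\mathbb R^n$. The required bound is then a classical estimate for Hermite and Laguerre zeros, and we include a proof by moments.

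Write $y$ for $y^*$, and put $s_p=n^{-1}\sum_iy_i^{2p}$, with $s_0=1$. For $p\ge1$, take the inner product of (19) with the vector $(y_i^{2p-1})_i$.

In type $A_{n-1}$ with multiplicity $k$, we have $\lambda=kn$. The point $-y$ is also a peak, so it is a permutation of $y$ and the odd power sums vanish. Adding the non-negative diagonal terms $i=j$ gives
$$s_p=\frac kn\sum_{i\ne j}\sum_{l=0}^{2p-2}y_i^ly_j^{2p-2-l}\le kn\sum_{l=0}^{p-1}s_ls_{p-1-l}.$$

In type $B_n$, let $k_1$ and $k_0$ be the multiplicities of $e_i\pm e_j$ and $\sqrt2\,e_i$. Type $D_n$ corresponds to $k_0=0$. Then $\lambda=2k_1(n-1)+2k_0$ and
$$s_p=\frac{2k_1}n\sum_{i\ne j}\sum_{l=0}^{p-1}y_i^{2l}y_j^{2(p-1-l)}+2k_0s_{p-1}\le(2k_1n+2k_0)\sum_{l=0}^{p-1}s_ls_{p-1-l}.$$

In all cases $s_p\le2\lambda\sum_{l=0}^{p-1}s_ls_{p-1-l}$. By induction, $s_p$ is at most $(2\lambda)^p$ times the $p$th Catalan number, so $s_p\le(8\lambda)^p$. Letting $p\to\infty$ gives $\max_iy_i^2\le8\lambda$. Therefore $\rho(y)^2\le4\max_iy_i^2\le32\lambda$. ∎
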